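# Shot-noise-driven universality of recurrent quantum neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent quantum neural networks process a time series by feeding the measured outputs of $N$ parallel circuits back into the circuits. Existing universality results let $N$ grow with the memory of the target and treat shot noise as an additional error. In this work, we determine how small $N$ can be and what a small $N$ costs. With exact expectation values, no fixed $N$ is universal. With finitely many shots, a single circuit with a linear readout approximates every scalar fading memory filter on a compact input set, uniformly over inputs and in mean over measurement outcomes. We then consider Lipschitz contractive systems with $D$ states, $d$ inputs and $m$ observed coordinates. For fixed dimensions and fixed $N\ge m$, the worst-case number of shots per circuit and time step needed for accuracy $\varepsilon$ is, up to logarithmic factors,

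$$\varepsilon^{-\alpha},\qquad \alpha=\max\Big\{D+d,\ \frac{m(D+d)+2(D-m)}{N}\Big\}.$$

The lower bound allows any number of qubits and unbounded weights. In particular, for a scalar output, three circuits attain the same exponent as any larger fixed number, whatever the dimension of the target.

## 1 Introduction

Feedback-driven quantum reservoir computing stores the past of a signal in classical measurement results. At each time step, quantum circuits are initialized, driven by the new input and the previous results, and measured. The number $N$ of results that are fed back is the state dimension of the model.

Gonon, Martínez-Peña and Ortega (2025), cited below as GMO, developed an approximation theory for such recurrent quantum neural networks (RQNNs). Their Theorem 4.6 approximates a $D$-dimensional contractive Barron-type system using $N=D$ circuits. Their Theorem 4.8 approximates any fading memory filter using $N=(K-1)d+m$ circuits, where $K$ is the number of inputs that the filter needs at the prescribed accuracy. Both theorems concern exact expectation values. Their Appendix E adds an error of order $S^{-1/2}$ to the first theorem when each expectation is estimated from $S$ shots.

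In this paper, we ask how far $N$ can be reduced and what happens without the Barron condition. The answers for $S=\infty$ and $S<\infty$ are qualitatively different. An exact network is a continuous deterministic system, so topology prevents it from storing more than $N$ real numbers. A measured network can use its own fluctuations to round the input at a random threshold, and can then pack many rounded numbers into one.

### 1.1 Related literature

The feedback protocol was studied by Kobayashi et al. (2024). The circuit used here is due to Gonon and Jacquier (2023), and Gonon, Jacquier and Mordarski (2026) analyse its feedforward version under hardware noise. Classical universality proofs for echo state networks (Grigoryeva and Ortega, 2018; Gonon and Ortega, 2021) also use a growing state dimension. Abadie et al. (2026) obtain recurrent networks of fixed dimension for a static function of one input, by letting the running time grow.

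Noise and dissipation are known to be useful in quantum reservoirs (Kubota et al., 2023; Sannia et al., 2024). Ehlers et al. (2024) prove universality of stochastic reservoirs whose readout acts on the probability vector of the state, estimated from many runs. Our readout acts on the realized state of one run. Baumann et al. (2026) bound the memory of noisy reservoirs without classical feedback. We are not aware of an earlier universality theorem for RQNNs of fixed state dimension, or of matching bounds relating circuits to shots.

Several of our tools are classical.

- Interleaving digits to trade dimension for precision goes back to Shannon (1949). Storing a word in one neuron appears in Siegelmann and Sontag (1995), and Maass and Orponen (1998) relate noisy analog systems to automata.
- Random thresholds are known as dither (Roberts, 1962). Our redundant digits are the beta-expansions of Daubechies et al. (2006). We also use Maurey's sampling argument (see Barron, 1993) and Bernstein's dyadic estimate for Fourier coefficients.
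- The lower bounds use the Borsuk–Ulam theorem as in DeVore et al. (1989), sign-pattern counting as in Maiorov (1999), and the maximum-likelihood sum of Shtarkov (1987).

### 1.2 Contributions

Throughout, errors are uniform over inputs, averaged over measurement outcomes, and evaluated after the initial state has been forgotten.

- Theorem 4.3 shows that measured RQNNs with $N=m$ circuits are universal for fading memory filters with $m$ outputs. This is the smallest number compatible with a linear readout.
- Proposition 4.4 exhibits a linear system covered by GMO's Theorem 4.6 with the following behaviour. For $m\le N<D$, the best error decays as $S^{-N/(2D)}$ up to logarithms, but at $S=\infty$ it is bounded away from zero.
- Our main result, Theorem 4.5, determines the shot exponent $\alpha$ for Lipschitz contractive systems and every fixed $N\ge m$. This gives a sharp answer, for that class, to GMO's question about rates for rough systems.

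The exponent does not follow from counting states, which gives only $2D/N$. The shot noise of a circuit scales with the Fourier norm of the function it computes, so computing and remembering compete for the same shots. The lower bound quantifies this competition, and the upper bound needs an encoding designed around it.

### 1.3 Outline

Section 2 introduces the targets and Section 3 the networks. Section 4.1 shows that measured RQNNs simulate finite automata. Section 4.2 treats universality and Section 4.3 the optimal number of shots. Section 5 concludes. The proofs are in the appendices.

## 2 Background on filters and state-space systems

We write $\|\cdot\|$ for the Euclidean norm, $\log$ for the natural logarithm, and $[Q]=\{0,\dots,Q-1\}$. The letter $C$ denotes positive constants that depend only on $d,m,D,N,\lambda$ and may change between occurrences.

Let $Z\subset\mathbb R^d$ be compact. Affine changes of the input can be absorbed into the network weights, so we assume $Z\subset[0,1]^d$. A causal, time-invariant ***filter*** has the form $U(z)_t=H(\dots,z_{t-1},z_t)$ for a ***functional*** $H:Z^{\mathbb Z_-}\to\mathbb R^m$. It has ***fading memory*** if $H$ is continuous in the product topology.

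For $\lambda\in(0,1)$, let $\mathcal L$ be the class of maps $F:[0,1]^D\times[0,1]^d\to[0,1]^D$ satisfying

$$\|F(x,z)-F(x',z')\|\le\lambda\|x-x'\|+\|z-z'\|.$$

For every input sequence in $Z=[0,1]^d$, the equation $x_t=F(x_{t-1},z_t)$, $t\in\mathbb Z$, has a unique solution. For $1\le m\le D$, its first $m$ coordinates define a fading memory filter $U^F$. We set $p=D+d$.

## 3 Recurrent quantum neural networks with finitely many shots

An RQNN consists of $N$ circuits, each with $n$ blocks acting on $\lceil\log_2(4n)\rceil$ qubits. A shot is recorded as $-1$ if the two target qubits disagree and as $+1$ otherwise. By Proposition 4.1 of GMO, the mean of this sign for circuit $j$ is

$$f_j(x,z)=\frac1n\sum_{i=1}^n\psi_{ij}(x,z),\qquad \psi_{ij}(x,z)=\cos(\gamma^{i,j})\cos\big(b^{i,j}+a^{i,j}\cdot(x,z)\big).\tag{1}$$

The parameters are arbitrary. The preprocessing matrices in GMO's Theorem 4.8 only modify the vectors $a^{i,j}$, so (1) includes them.

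**State equation.** Fix a scale $R>0$ and a readout $W\in\mathbb R^{m\times N}$. The ***measured RQNN*** with $S$ shots is the Markov chain

$$\hat x_{t,j}=R\Big(1-\frac{2B_{t,j}}S\Big),\qquad B_{t,j}\sim\mathrm{Bin}\Big(S,\frac{1-f_j(\hat x_{t-1},z_t)}2\Big),\tag{2}$$

where $B_{t,1},\dots,B_{t,N}$ are independent given the past. This is the model of GMO's Appendix E. The ***exact RQNN***, or $S=\infty$, is $\hat x_t=Rf(\hat x_{t-1},z_t)$.

**Error.** In both cases, the error with respect to a filter $U$ is

$$\limsup_{t\to\infty}\ \sup_{\hat x_0\in[-R,R]^N}\ \sup_{z\in Z^{\mathbb Z}}\ \mathbb E\,\|W\hat x_t-U(z)_t\|.\tag{3}$$

The expectation is outside the norm, so no averaging of separate runs is involved.

**Echo states.** We call a measured RQNN ***mixing*** if $|f_j|\le1/2$ for all $j$. All transition probabilities on its finite state space are then at least $4^{-NS}$. By Doeblin's argument, each two-sided input determines a unique law for $(\hat x_t)_{t\in\mathbb Z}$. This is the echo state property in distribution, and a bound on (3) holds for this solution at every time. All networks constructed below are mixing. The lower bounds do not assume it.

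## 4 Universality and optimal shot complexity

### 4.1 RQNN simulation of finite automata

For a function $g$ on a set $E\subset\mathbb R^k$, let $\|g\|_{\mathcal F}$ be the infimum of $\sum_l|c_l|$ over all countable expansions $g(v)=\sum_lc_le^{\mathrm ia_l\cdot v}$ that are valid on $E$.

Let $0<\delta\le1/2$. We call $\nu:E\to\mathbb Z^{k'}$ an ***$(r,\delta)$-floor map*** if its components are integer linear combinations of $\lfloor\ell_1\rfloor,\dots,\lfloor\ell_r\rfloor$, where the $\ell_i$ are affine and $\operatorname{dist}(\ell_i,\mathbb Z)\ge\delta$ on $E$. Our first lemma shows that such maps cost only logarithmic factors in Fourier norm.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds for every $(r,\delta)$-floor map $\nu$, with $K=C_0\log(2/\delta)$.*

*(i) If $g$ has an expansion on $\nu(E)$ with coefficient sum at most $A$, then $g\circ\nu$ has an expansion on $E$ with*

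$$\sum_l|c_l|\le AK^r,\qquad\sum_l|c_l|\,\|a_l\|\le rAK^r\delta^{-1}\max_i\|\nabla\ell_i\|.$$

*(ii) Any function $g$ on a set of $M$ integer vectors satisfies $\|g\|_{\mathcal F}\le\sqrt M\max|g|$.*

The next result turns an automaton into a measured RQNN with real-valued inputs. Both statements are proved in Appendix A.

**Proposition 4.2.** *Let $2\le Q\le A$, let $\mathcal C\subset[-A,A]^N$ be a product of intervals of integers, and let $\Phi:\mathcal C\times[Q]^d\to\mathcal C$ satisfy $\|\Phi_j\|_{\mathcal F}\le A$ for all $j$. Suppose that $S\ge S_0(N,d)$ and*

$$\sqrt S\ge A(\log S)^{2N+d+3}.\tag{4}$$

*Then there are a mixing RQNN with $N$ circuits, $n=S$ blocks and $S$ shots, and maps $c:\mathbb R^N\to\mathcal C$ and $q:\mathbb R^N\times[0,1]^d\to[Q]^d$, with the following properties. Write $c_t=c(\hat x_t)$ and $q_t=q(\hat x_{t-1},z_t)$. For every input sequence, initial state and $t\ge2$,*

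$$\Big\|\frac{q_t}Q-z_t\Big\|_\infty\le\frac2Q,\qquad\mathbb P\big[c_t\ne\Phi(c_{t-1},q_t)\big]\le\frac C{\sqrt S},\qquad\mathbb E\|\hat x_t-c_t\|\le C.\tag{5}$$

A continuous circuit cannot round an input that lies on a rounding threshold. In the construction, the thresholds are shifted by the previous count $B_{t-1,1}$ modulo $\lfloor\sqrt S\rfloor$. Shot noise spreads out this residue, so every fixed input is unlikely to lie near a threshold.

### 4.2 Universality with one circuit per output

The proofs for this subsection are in Appendix B.

**Theorem 4.3.** *Let $U$ be a fading memory filter with compact input set and values in $\mathbb R^m$, and let $\varepsilon>0$. For every sufficiently large finite $S$, there is a mixing RQNN with $N=m$ circuits, $S$ shots and error at most $\varepsilon$. Its readout is a multiple of the identity.*

With $N<m$, the output lies in a proper subspace of $\mathbb R^m$, so $N=m$ is optimal.

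Finiteness of $S$ is essential. Consider the delay line

$$F^0(x,z)=\rho\,(x_2,\dots,x_D,z^{(1)}),\qquad\rho=\lambda/4,\tag{6}$$

where $z^{(1)}$ is the first input coordinate. It belongs to $\mathcal L$. After multiplication by a wide smooth cutoff, it also satisfies the hypotheses of GMO's Theorem 4.6.

**Proposition 4.4.** *Let $m\le N\le D$ and let the target be $U^{F^0}$.*

*(i) If $N<D$, every exact RQNN with $N$ circuits has error at least $\rho^D/2$.*

*(ii) For $3\le S<\infty$, the infimum of the error over RQNNs with $N$ circuits and $S$ shots lies between $C^{-1}S^{-N/(2D)}$ and $C(\log S)^CS^{-N/(2D)}$.*

Thus exact RQNNs are not universal for any fixed $N$. Moreover, GMO's rate $S^{-1/2}$ is optimal for $N=D$ and cannot be attained with fewer circuits. The two parts are consistent because the networks in (ii) depend on $S$.

### 4.3 Shot complexity of Lipschitz systems

We now state the main result. Its two parts are proved in Appendices C and D.

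**Theorem 4.5.** *Let $d\ge1$, $1\le m\le D$, $N\ge m$ and $\lambda\in(0,1)$, and put*

$$\alpha=\max\Big\{p,\ \frac{mp+2(D-m)}N\Big\},\qquad p=D+d.$$

*There are $C,\varepsilon_0>0$, depending only on these parameters, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) For every $F\in\mathcal L$ and every finite $S\ge\varepsilon^{-\alpha}\log^C(1/\varepsilon)$, some mixing RQNN with $N$ circuits, $n=S$ blocks and $S$ shots approximates $U^F$ with error at most $\varepsilon$.*

*(ii) There is $F\in\mathcal L$ such that every measured RQNN with $N$ circuits and error at most $\varepsilon$ has*

$$S\ge\varepsilon^{-\alpha}/\log^C(1/\varepsilon),$$

*whatever its number of blocks, weights, scale and readout. If in addition $S\le\varepsilon^{-2\alpha}$, then $n\ge\varepsilon^{-p}/\log^C(1/\varepsilon)$.*

For a scalar output, the exponent is as follows.

| Circuits | Exponent $\alpha$ |
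|---|---|
| $N=1$ | $3D+d-2$ |
| $N=2$ | $\max\{D+d,\ (3D+d-2)/2\}$ |
| $N\ge3$ | $D+d$ |

In general, $\alpha=p$ exactly when $(N-m)p\ge2(D-m)$. Hence $m+2$ circuits always attain the best exponent, whereas $m+1$ circuits do so exactly when $D\le d+2m$. Whenever $\alpha=p$, part (i) can be realized with $p\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ qubits per circuit. By part (ii), this is also optimal among networks with $S\le\varepsilon^{-2\alpha}$.

The second term in $\alpha$ has a simple interpretation. The circuits have about $S^{N/2}$ distinguishable states. A rough target forces the readout to amplify $m$ directions by a factor $\Omega\approx\varepsilon^{1-p/2}$. Since the output is bounded, only a fraction $\Omega^{-m}$ of the states can be used. These must represent $\varepsilon^{-D}$ states of the target.

## 5 Conclusions

Shot noise changes what a recurrent quantum network of given dimension can approximate. It reduces the state dimension needed for universality to the output dimension. For Lipschitz contractions, we determined the cost of each fixed number of circuits up to logarithmic factors.

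Our constructions use exact measurement counts and finely tuned weights, and we do not address gate noise or training. The guarantees hold in mean at each time, and occasional faults do occur. For Barron-type targets with $N=D$, GMO's bound of $O(\varepsilon^{-2})$ shots remains better than the general Lipschitz bound. The optimal exponent for nonlinear Barron-type targets with $N<D$ remains open.

# Appendix

## A Proofs for Section 4.1

### A.1 Proof of Lemma 4.1

(i) Fix $\xi\in[-\pi,\pi]$ and put $\omega_k=\xi+2\pi k$, so that $|\omega_k|\ge\pi|k|$. We have $e^{\mathrm i\xi\lfloor v\rfloor}=e^{\mathrm i\xi v}e^{-\mathrm i\xi\{v\}}$. The $k$-th Fourier coefficient of the periodic factor has modulus at most $\min(1,2/|\omega_k|)$.

Convolve $e^{\mathrm i\xi\lfloor v\rfloor}$ with the triangular probability density on $[-\delta,\delta]$. This does not change its values at distance at least $\delta$ from $\mathbb Z$. It multiplies the coefficient at frequency $\omega_k$ by $\big(\sin(\delta\omega_k/2)/(\delta\omega_k/2)\big)^2\le\min(1,(\delta k)^{-2})$. Therefore, when $\operatorname{dist}(v,\mathbb Z)\ge\delta$,

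$$e^{\mathrm i\xi\lfloor v\rfloor}=\sum_kh_ke^{\mathrm i\omega_kv},\qquad\sum_k|h_k|\le K,\qquad\sum_k|h_k||\omega_k|\le K/\delta.$$

Each function $e^{\mathrm ia\cdot\nu}$ is a product $\prod_{i\le r}e^{\mathrm i\xi_i\lfloor\ell_i\rfloor}$, and the $\xi_i$ may be reduced modulo $2\pi$. Multiplying the $r$ expansions and summing over the expansion of $g$ gives (i).

(ii) Embed the set in $(\mathbb Z/L\mathbb Z)^{k'}$ for large $L$ and extend $g$ by zero. By Cauchy–Schwarz and Parseval, the moduli of its discrete Fourier coefficients sum to at most $(\sum|g|^2)^{1/2}$. ∎

We record a consequence. The binary digits of an integer $0\le w<2^T$ in positions $s_1\le s<s_2\le T$ form the number

$$\big\lfloor(w+\tfrac12)2^{-s_1}\big\rfloor-2^{s_2-s_1}\big\lfloor(w+\tfrac12)2^{-s_2}\big\rfloor,$$

which is a $(2,2^{-T-1})$-floor map. Suppose a function $g$ of several such integers depends only on $r$ runs of consecutive digits, containing $b$ digits in total. Then

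$$\|g\|_{\mathcal F}\le(CT)^{2r}\,2^{b/2}\max|g|.\tag{7}$$

### A.2 Proof of Proposition 4.2

All estimates below hold for $S\ge S_0(N,d)$. Set

$$L=2\lceil\sqrt S\log S\rceil,\qquad R=S/L,\qquad P=\lfloor\sqrt S\rfloor.$$

For $t\ge1$, the state lies in $\Lambda=\{(S-2b)/L:b=0,\dots,S\}^N$.

**Decoding and rounding.** Write the $j$-th factor of $\mathcal C$ as $o_j+[M_j]$. With $\tilde x_j=x_j+\frac12+\frac1{2L}$, define

$$c_j(x)=\lfloor\tilde x_j\rfloor-M_j\big\lfloor(\tilde x_j-o_j)/M_j\big\rfloor.$$

Then $c(x)\in\mathcal C$ for every $x$. If $x$ is within $1/4$ of a point of $\mathcal C$ in the maximum norm, $c(x)$ is that point.

Let $b(x)=(S-Lx_1)/2$ be the count of the first circuit, let $u(x)=(b(x)+\frac12)/P$, and define

$$q_i(x,z)=\lfloor(Q-1)z^{(i)}+u(x)\rfloor-\lfloor u(x)\rfloor.$$

This lies in $[Q]$ and differs from $(Q-1)z^{(i)}$ by less than one, which gives the first bound in (5). Let

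$$E=\Big\{(x,z)\in\Lambda\times[0,1]^d:\ \operatorname{dist}\big((Q-1)z^{(i)}+u(x),\mathbb Z\big)\ge\tfrac1{2P}\text{ for all }i\Big\}.$$

On $\Lambda$, $\tilde x_j$ is an odd multiple of $1/(2L)$ and $u(x)$ is an odd multiple of $1/(2P)$. Hence $(c,q)$ is an $(r,S^{-2})$-floor map on $E$, with $r=2N+d+1$ and slopes at most $S$.

**The circuits.** Fix $j$. Apply Lemma 4.1(i) and take real parts. On $E$, the function $\Phi_j(c,q)$ agrees with a series $g=\sum_lw_l\cos(b_l+a_l\cdot(x,z))$ with $w_l\ge0$. By (4),

$$w:=\sum_lw_l\le2A(C\log S)^r\le R/2,\qquad\sum_lw_l\|a_l\|\le S^4.$$

If $w=0$, take $f_j=0$. Otherwise, draw $S$ of the cosines independently with probabilities $w_l/w$, and let $\bar g$ be $w$ times their average.

By Markov's inequality, $\bar g$ is $2S^4$-Lipschitz with probability at least $1/2$. At each point, Hoeffding's inequality gives

$$\mathbb P\big[|\bar g-g|>\tfrac1{16}\big]\le2e^{-S/(512w^2)}\le2e^{-(\log S)^2/32}.$$

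Take a union bound over the product of $\Lambda$ with a grid of mesh $S^{-5}$ in $[0,1]^d$, a set of at most $S^C$ points. Together with the Lipschitz bounds, this yields a realization with $|\bar g-g|\le1/8$ on $\Lambda\times[0,1]^d$. The function $f_j=\bar g/R$ has the form (1) with $n=S$ and $\cos\gamma^{i,j}=w/R$. In particular, $|f_j|\le1/2$.

**The dither.** Let $t\ge2$ and condition on $\hat x_{t-2}$. The count $B=B_{t-1,1}$ is binomial with success probability in $[1/4,3/4]$. For integers $|k|\le P/2$,

$$\big|\mathbb Ee^{2\pi\mathrm ikB/P}\big|\le\big(1-\tfrac34\sin^2(\pi k/P)\big)^{S/2}\le e^{-3k^2/2}.$$

By Fourier inversion, each residue of $B$ modulo $P$ has probability at most $2/P$. Each of the $d$ conditions defining $E$ excludes at most one residue. Thus $\mathbb P[(\hat x_{t-1},z_t)\notin E]\le2d/P$.

**Conclusion.** By Hoeffding's inequality, $|\hat x_{t,j}-Rf_j(\hat x_{t-1},z_t)|\le1/8$ except with probability $2e^{-(\log S)^2/32}$. So, outside an event of probability at most $C/\sqrt S$,

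$$\|\hat x_t-\Phi(c_{t-1},q_t)\|_\infty\le1/4,$$

and then $c_t=\Phi(c_{t-1},q_t)$. On the exceptional event, $\|\hat x_t-c_t\|_\infty\le R+A\le2\sqrt S$. This proves (5). ∎

We say that a *fault* occurs at time $t$ if $c_t\ne\Phi(c_{t-1},q_t)$.

## B Proofs for Section 4.2

### B.1 Proof of Theorem 4.3

Fix $\eta>0$. By uniform continuity, there are $K\ge1$ and $Q\ge2$ such that $\|H(z)-H(z')\|\le\eta$ whenever the last $K$ entries of $z$ and $z'$ differ by at most $4/Q$ in the maximum norm.

Identify the words $w\in([Q]^d)^K$ with the integers in $[M]$, where $M=Q^{dK}$. For each word, choose a history whose last $K$ entries are within $2/Q$ of the letters of $w$ divided by $Q$, and let $G(w)$ be the value of $H$ there. If there is no such history, set $G(w)=0$.

Given $(c,q)$, read the word $c_1\bmod M$, delete its oldest letter and append $q$. Call the result $w'$ and set

$$\Phi_j(c,q)=M\lfloor G_j(w')/\eta\rfloor+w',\qquad j=1,\dots,m.$$

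Let $\mathcal C$ be a finite box containing these values. By Lemma 4.1(ii), Proposition 4.2 applies for all large $S$. Take $W=(\eta/M)I$.

If no fault occurs at times $t-K+1,\dots,t$, the word stored at time $t$ is $(q_{t-K+1},\dots,q_t)$. Then $\|Wc_t-U(z)_t\|\le(\sqrt m+1)\eta$. The complementary event has probability at most $CK/\sqrt S$, and on it $\|Wc_t-U(z)_t\|$ is bounded independently of $S$. Finally, $\mathbb E\|W(\hat x_t-c_t)\|\le C\eta$. Choose first $\eta$ small and then $S$ large. ∎

### B.2 A bound on distinguishable states

In all lower bounds we take $R=1$, absorbing the scale into the weights and the readout. For $\phi\in[0,\pi]^N$, let $P_\phi$ be the law of the new state in (2) when $f_j=\cos\phi_j$. Divide $[0,\pi]^N$ into $\lceil\pi\sqrt S\rceil^N$ equal cubes, called *cells*. Their side lies between $S^{-1/2}/2$ and $S^{-1/2}$.

**Lemma B.1.** *Let $u$ be uniform on $M$ values, and let $X$ have law $P_\phi$ given $(u,\phi)$. Let $\hat u$ be computed from $X$ and independent randomness. If $\Theta\subset[0,\pi]^N$ is covered by $K$ cells, then*

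$$\mathbb P[\hat u=u,\ \phi\in\Theta]\le2^NK/M.$$

*Proof.* The probability equals

$$\frac1M\sum_x\sum_{u_0}\mathbb P[\hat u=u_0\mid X=x]\ \mathbb P[X=x,\phi\in\Theta\mid u=u_0]\le\frac1M\sum_x\sup_{\phi\in\Theta}P_\phi(x).$$

For $N=1$, the Fisher information of $P_\phi$ equals $S$. Cauchy–Schwarz gives $\sum_x|\partial_\phi P_\phi(x)|\le\sqrt S$, so $\sum_x\sup_{\phi\in I}P_\phi(x)\le1+\sqrt S|I|$ for every interval $I$. For general $N$, the sum over one cell factorizes and is at most $2^N$. ∎

### B.3 Proof of Proposition 4.4

Fix an initial state and a large $t$. Let the first input coordinates at times $t-D+1,\dots,t$ be $u_1,\dots,u_D$, and let all other inputs vanish. The first target output at time $t+i-1$ is then $\rho^Du_i$.

**Part (i).** The map $u\mapsto\hat x_t$ is continuous from the boundary of $[0,1]^D$ to $\mathbb R^N$, and $N\le D-1$. By the Borsuk–Ulam theorem, it takes the same value at two boundary points $u,u'$ that are opposite about the centre. The two runs agree from time $t$ on. Some $i$ has $|u_i-u_i'|=1$, so one of the runs has error at least $\rho^D/2$ at time $t+i-1$.

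**Part (ii), lower bound.** Let $u$ be uniform on $([Q]/Q)^D$, and suppose the error is less than $\rho^D/(4DQ)$. Starting from $\hat x_t$, continue the chain with zero input and round its first outputs at times $t,\dots,t+D-1$ to the grid $\rho^D[Q]/Q$. By Markov's inequality, this recovers $u$ with probability at least $1/2$. Lemma B.1 with $\Theta=[0,\pi]^N$ gives $Q^D\le CS^{N/2}$. Taking the smallest $Q$ that violates this inequality proves the bound.

**Part (ii), upper bound.** Let $Q=2^J$. Store the last $D$ values of the first coordinate of $q_t$, using $DJ$ binary digits. Distribute these among $N$ integers $c_j$, with $E_j\le\lceil DJ/N\rceil$ digits in $c_j$. Since $N\le D$, we can arrange that for $j\le m$ the leading $J$ digits of $c_j$ hold the $j$-th oldest value.

Each digit of the updated state is a digit of $c$ or $q$. By (7), Proposition 4.2 applies with $A=CJ^2Q^{D/N}$. By (5), the readout $(\rho^{D-j+1}2^{-E_j}\hat x_j)_{j\le m}$ has error at most $C/Q+C/\sqrt S\le C/Q$. Take the largest $J$ allowed by (4). Bounded values of $S$ are covered by $W=0$. ∎

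## C Proof of Theorem 4.5(i)

Let $Q=2^J$ with $J\ge2$ even, and put

$$T=\lceil\alpha J/2\rceil,\qquad T_0=T-Jp/2\ge0.$$

We construct an automaton that tracks $F$ to accuracy $C/Q$ and satisfies Proposition 4.2 with $A=J^C2^T$. Its coarse digits will depend on little information and so have small Fourier norm. They can therefore occupy the significant positions of the state.

**Step 1: digital states.** Each of the first $m$ coordinates is represented by an integer $Y_j\in[Q]$, standing for $Y_j/Q$.

Each remaining coordinate $i$ is represented by bits $\beta_{1,i},\dots,\beta_{J,i}$, where $\beta_{k,i}$ is said to have *level* $k$. The bits select nested intervals of lengths

$$\ell_k=2^{-k}(1+1/J)^k\le3\cdot2^{-k},$$

starting from $[0,1]$. Bit $0$ selects the leftmost subinterval of the next length, and bit $1$ the rightmost. Both extend beyond the midpoint of their parent by $\ell_k-\ell_{k-1}/2\ge2^{-k}/J$. The represented number is the left endpoint of the last interval.

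For $0\le k\le J$, the *$k$-view* of a digital state and an input $q\in[Q]^d$ consists of the bits of level at most $k$ and the leading $k$ digits of each $Y_j$ and $q_i$. It contains $kp$ bits. Taking left endpoints of the corresponding intervals gives a point $v_k\in[0,1]^p$ with $\|v_k-v_J\|_\infty\le3\cdot2^{-k}$. Consequently,

$$\|F(v_k)-F(v_J)\|\le5\sqrt p\;2^{-k}.\tag{8}$$

**Step 2: the update.** Set $Y_j'=\lfloor(Q-1)F_j(v_J)\rfloor$. Let $k_0=\lceil\log_2(5\sqrt pJ)\rceil$ and $k^+=\min(J,k+k_0)$. For $k=1,\dots,J$ in turn, set $\beta'_{k,i}=1$ exactly when $F_i(v_{k^+})$ is at least the midpoint of the interval selected by $\beta'_{1,i},\dots,\beta'_{k-1,i}$.

By (8), $|F_i(v_{k^+})-F_i(v_J)|\le2^{-k}/J$. The overlap of the intervals therefore ensures, by induction, that every selected interval contains $F_i(v_J)$. This gives two properties:

- The new state represents $F(v_J)$ to within $3/Q$ in each coordinate.
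- The bit $\beta'_{k,i}$ depends only on the $k^+$-view.

**Step 3: packing.** Give circuit $j\le m$ one slot at each position $0\le s<T_0$, and circuit $j>m$ one slot at each position $0\le s<T$. List all slots by increasing position, list the bits $\beta_{k,i}$ by decreasing level, and match the two lists in order.

For $0\le h\le J$, we have

$$(J-h)(D-m)\le mT_0+(N-m)(T-hp/2).\tag{9}$$

Indeed, both sides are affine in $h$. At $h=J$ the inequality reads $0\le NT_0$. At $h=0$ it reads $NT\ge J(D-m+mp/2)$, which holds by the definition of $\alpha$.

The left side of (9) counts the bits of level greater than $h$. The right side is at most the number of slots with $s<T-hp/2$. Hence all bits fit, and a bit of level $k$ receives a position

$$s<T-(k-1)p/2.\tag{10}$$

In circuit $j$, the occupied positions form an initial segment $0\le s<E_j$, along which the levels do not increase. Let $c_j$ be the integer with these binary digits, plus $2^{E_j}Y_j$ if $j\le m$. This identifies the digital states with a box $\mathcal C=\prod_j[M_j]$, where $M_j=2^{E_j}Q$ for $j\le m$ and $M_j=2^{E_j}$ otherwise. Since $p\ge2$, we have $M_j\le2^T$. Step 2 now defines a map $\Phi:\mathcal C\times[Q]^d\to\mathcal C$.

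**Step 4: Fourier norms.** The $k$-view consists of at most $N+m+d$ runs of consecutive digits of $(c,q)$. By (7), every function $g$ of it satisfies

$$\|g\|_{\mathcal F}\le J^C2^{kp/2}\max|g|.$$

As $2^{k_0}\le CJ$, we obtain $\|\beta'_{k,i}\|_{\mathcal F}\le J^C2^{kp/2}$. By (10), its contribution $2^s\beta'_{k,i}$ to $\Phi$ has norm at most $J^C2^T$.

Next let $Y_j^{(k)}=\lfloor(Q-1)F_j(v_k)\rfloor$. The function $Y_j^{(0)}$ is a constant smaller than $Q$. The difference $Y_j^{(k)}-Y_j^{(k-1)}$ depends on the $k$-view and, by (8), has modulus at most $C2^{J-k}$. Therefore

$$\|Y_j'\|_{\mathcal F}\le Q+J^C\sum_{k=1}^J2^{J-k+kp/2}\le J^C2^{Jp/2}.$$

Multiplication by $2^{E_j}\le2^{T_0}$ again gives at most $J^C2^T$. Summing the contributions, we get $\|\Phi_j\|_{\mathcal F}\le J^C2^T$ for all $j$.

**Step 5: the error.** Apply Proposition 4.2. Let $e_t$ be the expected distance between the target state $x_t$ and the point represented by $c_t$. Both lie in the unit cube, even after a fault. Step 2 and (5) give

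$$e_t\le\lambda e_{t-1}+C/Q+C/\sqrt S,\qquad t\ge2.$$

Since $\sqrt S\ge Q$, it follows that $e_t\le\sqrt D\,\lambda^{t-1}+C/Q$.

Take $W\hat x=(\hat x_j/M_j)_{j\le m}$. For $j\le m$, we have $|c_j/M_j-Y_j/Q|\le1/Q$ and $\mathbb E|\hat x_{t,j}-c_{t,j}|/M_j\le C/Q$. The error (3) is thus at most $C/Q$.

Choose the smallest even $J$ with $C/Q\le\varepsilon$. Then $A^2\le J^CQ^\alpha$, and (4) holds for all $S\ge\varepsilon^{-\alpha}\log^C(1/\varepsilon)$. ∎

## D Proof of Theorem 4.5(ii)

For a large integer $Q$ and $\rho=\lambda/4$, define

$$h=\frac{\rho^D}Q,\qquad a=\frac{\rho h}{\sqrt m},\qquad\kappa=(\log Q)^{-N-1},$$

$$\delta=\frac{a\kappa}{50\sqrt m},\qquad\varepsilon_Q=\frac{\kappa\delta}2,\qquad k=\Big\lfloor\frac{\kappa Q^p}{\log^2Q}\Big\rfloor.$$

Take the largest $Q$ with $\varepsilon_Q>\varepsilon$. For small $\varepsilon$, we have $\varepsilon^{-1}/\log^C(1/\varepsilon)\le Q\le\varepsilon^{-1}$. We may assume $S\le Q^{3\alpha}$, since otherwise $S>\varepsilon^{-2\alpha}$ and there is nothing to prove.

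### D.1 The target system

Let $\mathcal U=([Q]/Q)^D$, $\mathcal V=([Q]/Q)^d$ and $\Gamma=\operatorname{diag}(\rho^D,\dots,\rho)$. For $(u,v)\in\mathcal U\times\mathcal V$, put $u^+=(u_2,\dots,u_D,v^{(1)})$. The delay line (6) satisfies $F^0(\Gamma u,v)=\Gamma u^+$.

Given a table $\sigma:\mathcal U\times\mathcal V\to[0,1]^m$, define $F$ on the closed ball of radius $h/4$ about $(\Gamma u,v)$ to be the constant

$$\Gamma u^++a\,(\sigma(u,v),0)\in[0,1]^D.\tag{11}$$

Two distinct centres are at some distance $r\ge h$. Points in their balls are at least $r/2$ apart, and the values (11) differ by at most $\rho r+\rho h\le2\rho r$. So $F$ is $\lambda$-Lipschitz on the union of the balls. By Kirszbraun's theorem, it extends to $\mathbb R^p$ with the same constant. Composing with the projection onto the cube gives $F\in\mathcal L$.

For inputs in $\mathcal V$, let $u_t=(z^{(1)}_{t-D+1},\dots,z_t^{(1)})$. Since $a\sqrt m\le h/4$, the sequence $x_t=\Gamma u_t+a(\sigma(u_{t-1},z_t),0)$ solves the state equation. Writing $G(u,v)$ for the first $m$ coordinates of (11), we obtain

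$$U^F(z)_t=G(u_{t-1},z_t),\qquad\|G\|\le\sqrt m.$$

A *$k$-term sum* is a real linear combination of at most $k$ cosines of affine functions on $\mathbb R^{N+d}$.

**Lemma D.1.** *For large $Q$, some table $\sigma$ has both of the following properties.*

*(a) For $u\ne u'$, the average of $\|G(u,v)-G(u',v)\|$ over $v\in\mathcal V$ is at least $a/16$.*

*(b) For every unit vector $w\in\mathbb R^m$, every map $\chi:\mathcal U\to(\mathbb Z\cap[0,Q^{3\alpha}])^N$ and every $k$-term sum $g$, fewer than $\kappa Q^p$ pairs $(u,v)$ satisfy $|g(\chi(u),v)-w\cdot G(u,v)|\le\delta$.*

*Proof.* Choose the entries of $\sigma$ independently and uniformly.

For (a), fix $u\ne u'$. For each $v$, the first coordinates of $G(u,v)$ and $G(u',v)$ are within $a/8$ with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the $v$ with probability at most $e^{-Q^d/8}$. A union bound over at most $Q^{2D}$ pairs shows that (a) holds with probability tending to one.

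For (b), we use Warren's theorem in the following form (Warren, 1968; Goldberg and Jerrum, 1995, Corollary 2.1): $s$ real polynomials of degree at most $\Delta$ in $l\le s$ variables realize at most $(8e\Delta s/l)^l$ sign vectors in $\{-1,0,1\}^s$.

Fix $\chi$. Since $\chi(u)$ and $Qv$ are nonnegative integer vectors, we can write

$$g(\chi(u),v)=\operatorname{Re}\sum_{r=1}^kc_r\prod_{j=1}^N\zeta_{r,j}^{\chi_j(u)}\prod_{i=1}^d\omega_{r,i}^{Qv^{(i)}}$$

with complex parameters $c_r,\zeta_{r,j},\omega_{r,i}$. This is a polynomial of degree at most $Q^C$ in $2k(N+d+1)$ real variables.

Compare these $Q^p$ polynomials with all thresholds in $\delta\mathbb Z\cap[-m-1,m+1]$. Let $\bar g(u,v)$ be the largest threshold not exceeding $g(\chi(u),v)$, or $0$ if there is none. By Warren's theorem, at most $e^{Ck\log Q}$ arrays $\bar g$ arise.

There are at most $e^{CQ^D\log Q}$ maps $\chi$. Replace $w$ by a point $\bar w$ of a $(\delta/\sqrt m)$-net of the unit sphere, which has at most $Q^C$ points. As $d\ge1$, the total number of pairs $(\bar g,\bar w)$ is $e^{o(\kappa Q^p)}$.

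If (b) fails, one of these pairs satisfies $|\bar g-\bar w\cdot G|\le3\delta$ at $s=\lceil\kappa Q^p\rceil$ or more points. For a fixed pair, these events are independent across points. Some coordinate of $\bar w$ has modulus at least $m^{-1/2}$, so each event has probability at most $6\delta\sqrt m/a\le\kappa/e^2$. The probability that at least $s$ of them occur is at most

$$\binom{Q^p}s(\kappa/e^2)^s\le e^{-s}.$$

A union bound completes the proof. ∎

### D.2 Consequences for an accurate network

Fix such a table and a measured RQNN with $R=1$ and error at most $\varepsilon$. Drive it from a fixed initial state with independent uniform inputs from $\mathcal V$. For a sufficiently large $t$, write

$$X=\hat x_{t-1},\quad u=u_{t-1},\quad v=z_t,\qquad X'=\hat x_t,\quad u'=u_t,\quad v'=z_{t+1},$$

and let $\mu=f(X,v)$. The error bound at times $t$ and $t+1$, together with Jensen's inequality, gives

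$$\mathbb E\|W\mu-G(u,v)\|\le\mathbb E\|WX'-G(u,v)\|\le\varepsilon_Q,\qquad\mathbb E\|Wf(X',v')-G(u',v')\|\le\varepsilon_Q.\tag{12}$$

The input $v$ is independent of $(X,u)$, and $X$ is an affine function of the vector of counts. For each $u_0\in\mathcal U$, draw $\chi(u_0)$ from the conditional law of the counts given $u=u_0$. Averaging Lemma D.1(b) over $\chi$ gives

$$\mathbb P\big[|g(X,v)-w\cdot G(u,v)|\le\delta\big]<\kappa\tag{13}$$

for every unit vector $w$ and every $k$-term sum $g$. By conditioning, (13) also holds for random $g$ independent of $(X,u,v)$.

**Step 1: the exponent $p$.** The law of a shot of circuit $j$ is obtained by drawing a uniform block index $I$ and then a sign with mean $\psi_{Ij}(X,v)$. Let $I_{j,s}$ be the indices used for $X'$. For a unit vector $w$, the conditional mean of $w\cdot WX'$ given $(X,u,v)$ and these indices is $g(X,v)$, where

$$g=\sum_{j=1}^N(W^\top w)_j\,\frac1S\sum_{s=1}^S\psi_{I_{j,s}\,j}.\tag{14}$$

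By Jensen's inequality and (12), $\mathbb E|g(X,v)-w\cdot G(u,v)|\le\varepsilon_Q$. The event in (13) then has probability at least $1-\kappa/2$, so $g$ cannot always be a $k$-term sum. Hence $NS>k$. The same argument with $g=w\cdot Wf$ gives $Nn>k$. Thus

$$\min(S,n)>k/N\ge Q^p/\log^CQ.\tag{15}$$

**Step 2: the readout must amplify.** The variance of a shot depends on its mean, so we group the means by variance. Write $\mu_j=\cos\phi_j$ with $\phi_j\in[0,\pi]$. Let $\tau_j$ be the smallest number of the form $2^lS^{-1/2}$, $l=0,1,\dots$, that is at least $\sin\phi_j$.

The *type* of $\phi$ records all $\tau_j$ and which $\phi_j$ exceed $\pi/2$. There are at most $(C\log Q)^N$ types. Call a type *frequent* if its probability is at least $3\kappa$. Put

$$k'=\lfloor k/N\rfloor,\qquad\Omega=\tfrac12\delta\sqrt{\kappa k'}.$$

Then $\Omega\ge Q^{p/2-1}/\log^CQ$, and $\Omega\le\sqrt S$ by (15). We claim that for every frequent type, the matrix $V=W\operatorname{diag}(\tau)$ satisfies

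$$\|V^\top w\|\ge\Omega\quad\text{for all unit vectors }w.\tag{16}$$

Suppose that some $w$ violates (16). Form $g$ as in (14), using $k'$ independent indices per circuit in place of $S$. It is a $k$-term sum. Given $(X,u,v)$, the value $g(X,v)$ has mean $w\cdot W\mu$. Since $|\psi_{ij}|\le1$, its variance on the type in question is at most

$$\frac1{k'}\sum_j(W^\top w)_j^2(1-\mu_j^2)\le\frac{\|V^\top w\|^2}{k'}\le\frac{\kappa\delta^2}4.$$

By Chebyshev's inequality, the probability that this type occurs and $|g(X,v)-w\cdot W\mu|>\delta/2$ is at most $\kappa$. By (12), the probability that $\|W\mu-G(u,v)\|>\delta/2$ is also at most $\kappa$. The event in (13) therefore has probability at least $3\kappa-2\kappa=\kappa$. This contradiction proves (16).

**Step 3: amplification leaves few states.** Let $\Theta$ be the set of $\phi$ of frequent type with $\|W\cos\phi\|\le\sqrt m+1$. By (12), for large $Q$,

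$$\mathbb P[\phi\notin\Theta]\le3\kappa(C\log Q)^N+\varepsilon_Q\le1/4.\tag{17}$$

We count the cells needed to cover $\Theta$. Fix a frequent type, let $\phi,\phi'\in\Theta$ be of that type, and put $\Delta_j=(\cos\phi_j-\cos\phi_j')/\tau_j$. Then

$$|\Delta_j|\le|\phi_j-\phi_j'|\le2|\Delta_j|+2S^{-1/2},\qquad\|V\Delta\|\le2(\sqrt m+1).\tag{18}$$

Indeed, the sine is at most $\tau_j$ between $\phi_j$ and $\phi'_j$. If $\tau_j>S^{-1/2}$, it also exceeds $\tau_j/2$ there. If $\tau_j=S^{-1/2}$, both angles lie in an interval of length at most $\frac\pi2S^{-1/2}$.

By (16), $V$ has rank $m$. Choose a set $I$ of $m$ columns that maximizes $|\det V_I|$. By Cramer's rule, the entries of $V_I^{-1}V$ have modulus at most one. Writing $V=V_I(V_I^{-1}V)$ in (16) gives $\|V_I^{-1}\|\le\sqrt{mN}/\Omega$. Moreover,

$$\Delta_I=V_I^{-1}V\Delta-V_I^{-1}V_{I^c}\Delta_{I^c}.$$

If $|\phi_j-\phi_j'|\le S^{-1/2}$ for all $j\notin I$, then (18) yields

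$$|\phi_j-\phi_j'|\le C/\Omega+C/\sqrt S\le C/\Omega\qquad\text{for }j\in I.$$

There are at most $CS^{(N-m)/2}$ choices for the cell coordinates outside $I$. Each leaves at most $C(\sqrt S/\Omega)^m$ choices inside $I$. Summing over types, we find that $\Theta$ is covered by at most

$$C(\log Q)^N\,S^{N/2}\,\Omega^{-m}\tag{19}$$

cells.

**Step 4: many states are needed.** Define $\hat u(x)$ to be an element $u_0\in\mathcal U$ that minimizes the average of $\|Wf(x,v_0)-G(u_0,v_0)\|$ over $v_0\in\mathcal V$. By Lemma D.1(a), $\hat u(X')=u'$ whenever this average, at $x=X'$ and $u_0=u'$, is less than $a/32$.

Since $v'$ is uniform and independent of $(X',u')$, Markov's inequality and (12) give

$$\mathbb P[\hat u(X')\ne u']\le32\varepsilon_Q/a\le1/4.$$

The variable $u'$ is uniform on $Q^D$ values, and $X'$ has law $P_\phi$ given $(u',\phi)$. Lemma B.1, together with (17) and (19), now yields

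$$\tfrac12\le\mathbb P[\hat u(X')=u',\ \phi\in\Theta]\le C(\log Q)^NS^{N/2}\Omega^{-m}Q^{-D}.$$

Inserting $\Omega\ge Q^{p/2-1}/\log^CQ$, we obtain

$$S\ge Q^{(mp+2(D-m))/N}/\log^CQ.$$

Combined with (15) and the choice of $Q$, this proves both assertions of Theorem 4.5(ii). ∎
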